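# Endpoint Estimates of Shape Derivatives in Semi-convex and Lipschitz Domains and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape derivatives of $\int_\Omega K(x,U_\Omega,\nabla U_\Omega)$, where $U_\Omega$ solves a linear elliptic Dirichlet problem. At a semi-convex domain of $\mathbb R^N$, we prove that the derivative of order $k$ is continuous for the norm of $W^{1-1/k,k}(\partial\Omega)$. This is $L^1$ for $k=1$ and the optimal space $H^{1/2}$ for $k=2$. The integrand may be any smooth function of polynomial growth. Lamboley, Novruzi and Pierre had reached these two endpoints when $K$ is the energy of a self-adjoint state equation. At Lipschitz domains, and for quadratic $K$, we lower the smoothness indices in their estimates to $0$ and $1/2$. As an application, we obtain the $C^{1,1}$ regularity of optimal convex shapes for costs depending on the gradient of the state.

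## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a nonsmooth domain, let $U_\Omega\in H^1_0(\Omega)$ solve an elliptic equation $LU=f$, and let $E(\Omega)=\int_\Omega K(x,U_\Omega,\nabla U_\Omega)$. We ask how weak a norm of the boundary displacement $\xi$ can control the shape derivatives of $E$. The question arises in optimization among convex sets, where these derivatives must be compared with those of the perimeter at a shape whose smoothness is not known.

For quadratic $K$, Lamboley, Novruzi and Pierre [LNP, Theorem 2.3] proved
$$|E'(\Omega)(\xi)|\le C\|\xi\|_{W^{1-1/r,r}(\partial\Omega)},\qquad |E''(\Omega)(\xi,\xi)|\le C\|\xi\|^2_{W^{1-1/(2r),2r}(\partial\Omega)}\tag{1.1}$$
in three situations:

1. for $r>\bar r_1$ if $\Omega$ is Lipschitz, where $\bar r_1<\min(N,3)$ depends on $\Omega$;
2. for $r>1$ if $\Omega$ is semi-convex;
3. for $r=1$ if $\Omega$ is semi-convex, $L=L^*$, and $K$ is the energy of $L$.

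Later work gave volume and boundary formulas on nonsmooth domains [La], boundary formulas for the Dirichlet energy and the first eigenvalue of planar convex sets [LNP2], and continuity properties of the second derivative near smooth shapes [DL]. To our knowledge, (1.1) has not been improved for general functionals. We improve it as follows.

- At semi-convex domains, **the endpoint $r=1$ always holds**. The operator need not be self-adjoint, and $K$ need not be related to $L$, or even be quadratic. We obtain the corresponding estimate for derivatives of every order.
- At Lipschitz domains, $E'$ is continuous on $L^r(\partial\Omega)$ and $E''$ on $H^{1/2,2r}(\partial\Omega)$ for $r$ large, for interior and exterior problems. The smoothness indices are thus **$0$ and $1/2$**. Those guaranteed by (1.1) for $N\ge3$ are slightly below $2/3$ and $5/6$. At $C^1$ domains every $r>1$ is allowed.
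- On convex sets, $E$ is locally Lipschitz for the volume of the symmetric difference. This uses the endpoint $r=1$, and it makes the regularity theorem of Lamboley and Prunier [LP] applicable to all these functionals.

For torsion and capacity, first order Hadamard formulas on Lipschitz domains go back to Elcrat and Miller [EM]. We claim no novelty for the first order bound in such variational cases.

Like [LNP], we work with material derivatives and an adjoint state $\varphi$. The new part is the regularity of $\varphi$. Its equation contains the divergence of a function of $\nabla U_\Omega$. In a convex domain this function is bounded but may be discontinuous at the boundary, so Calderón–Zygmund theory only gives $\nabla\varphi\in L^p$ for $p<\infty$. We show that the mean oscillations of $\nabla U_\Omega$ around any point have a uniformly bounded sum over all scales, and deduce that $\varphi$ is Lipschitz. In Lipschitz domains we instead represent the singular part of $\varphi$ by a layer potential.

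Section 2 states the results, Section 3 proves the estimates, and Section 4 contains the application.

## 2. Main results

### 2.1. Class of energy functionals

Throughout, $m\ge2$ is an integer and $\Omega\Subset B_R=B(0,R)$ is a connected open Lipschitz set.

**Interior PDE.** Let
$$L_0=-\operatorname{div}(A\nabla\,\cdot),\qquad L=L_0+b\cdot\nabla+c,$$
where $A$ is symmetric, $\lambda I\le A\le\lambda^{-1}I$ with $\lambda>0$, $c\ge0$, and $A,b,c,f\in W^{m,\infty}(B_R)$. Let $U=U_\Omega\in H^1_0(\Omega)$ solve $LU=f$, and set
$$E(\Omega)=\int_\Omega K(x,U,\nabla U)\,dx.\tag{2.1}$$
We consider two classes of integrands. The first is that of [LNP].

- **(K1)** $K(x,u,q)=\frac12(\alpha q\cdot q+\alpha_0u^2)+\beta\cdot q+\gamma u+\delta$, with coefficients in $W^{m,\infty}(B_R)$ and $\alpha$ symmetric.
- **(K2)** $K\in C^m(\overline{B_R}\times\mathbb R\times\mathbb R^N)$, and its derivatives of order at most $m$ grow at most polynomially in $(u,q)$, uniformly in $x$.

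**Exterior PDE.** Let $\Omega^e=\mathbb R^N\setminus\overline\Omega$, and let $f\in W^{m,\infty}(\mathbb R^N)$ have compact support in $B_R$. Let $U$ solve $-\Delta U=f$ in the completion of $C_c^\infty(\Omega^e)$ for the norm $\|\nabla\cdot\|_{L^2}$, and set
$$E(\Omega)=\int_{\Omega^e}|\nabla U|^2.\tag{2.2}$$

### 2.2. Shape derivative estimates

Let $\Theta=W^{1,\infty}_0(B_R;\mathbb R^N)$ and $\mathcal E(\theta)=E((I+\theta)(\Omega))$. We write $E^{(k)}(\Omega)$ for the $k$-th Fréchet derivative of $\mathcal E$ at $0$. The Bessel potential space $H^{1/2,p}(\partial\Omega)$ is defined by Lipschitz charts (see Section 3.2). Thus $H^{1/2,2}=H^{1/2}$. We set $W^{0,1}=L^1$.

**Definition 2.1.** The domain $\Omega$ is *semi-convex*, with constants $\rho_0\in(0,1]$ and $M\ge1$, if every boundary point is the origin of orthonormal coordinates in which
$$\Omega\cap B_{\rho_0}=\{x_N>h(x')\}\cap B_{\rho_0},$$
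where $h$ is $M$-Lipschitz and $h+M|x'|^2$ is convex.

Equivalently, $\Omega$ is Lipschitz and satisfies a uniform exterior ball condition [MMY]. This is the class used in [LNP].

**Theorem 2.2 (interior, semi-convex).** *Let $\Omega$ be semi-convex and let $E$ be given by (2.1), with $K$ satisfying (K1) or (K2). Then $\mathcal E$ is $C^m$ near $0$, and for $1\le k\le m$ and $\xi\in\Theta$,*
$$|E^{(k)}(\Omega)(\xi,\dots,\xi)|\le C_k\|\xi\|^k_{W^{1-1/k,k}(\partial\Omega)}.$$
*In particular,*
$$|E'(\Omega)(\xi)|\le C_1\|\xi\|_{L^1(\partial\Omega)},\qquad |E''(\Omega)(\xi,\xi)|\le C_2\|\xi\|^2_{H^{1/2}(\partial\Omega)}.$$
*The constant $C_1$ depends only on $N,R,L,f,K,\rho_0,M$.*

*Proof.* Differentiability is proved in Section 3.1. By Corollary 3.6, the state and the adjoint state are Lipschitz. Proposition 3.1 i) then bounds the derivative by $C\|\tilde\xi\|^k_{W^{1,k}(\Omega)}$, for any $\tilde\xi\in\Theta$ equal to $\xi$ on $\partial\Omega$. We conclude with Lemma 3.2 i), for $w=1$ and $r=1$, if $k=1$, and with Lemma 3.2 iii) if $k\ge2$. ∎

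**Theorem 2.3 (interior, Lipschitz).** *Let $\Omega$ be Lipschitz and let $E$ be given by (2.1), with $K$ satisfying (K1). There is $\bar r=\bar r(\Omega,L)\in[1,\infty)$ such that, for every $r\in(\bar r,\infty)$ and $\xi\in\Theta$,*
$$|E'(\Omega)(\xi)|\le C\|\xi\|_{L^r(\partial\Omega)},\qquad |E''(\Omega)(\xi,\xi)|\le C\|\xi\|^2_{H^{1/2,2r}(\partial\Omega)},\tag{2.3}$$
*with $C$ independent of $\xi$. If $\Omega$ is $C^1$, one can take $\bar r=1$.*

*Proof.* Let $p_0$ be as in Proposition 3.7 and set $\bar r=p_0/(p_0-2)$, with $\bar r=1$ if $p_0=\infty$. If $r>\bar r$, then $p=2r'\in(2,p_0)$. So the weight $W$ of Proposition 3.1 ii) satisfies $W^2\in\mathcal N^{r'}$. Apply Lemma 3.2 i) and ii) with $w=W^2$. ∎

**Theorem 2.4 (exterior).** *The conclusions of Theorem 2.3 also hold for the energy (2.2).*

The proof is in Section 3.4.

**Remark 2.5 (sharpness).** Consider the Dirichlet energy with $L=-\Delta$ and $f=1$. On a ball with unit normal $\nu$, it is classical that
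$$E''(g\nu,g\nu)\ge c_0\|g\|_{H^{1/2}}^2-C\|g\|_{L^2}^2$$
with $c_0>0$; see [HP, Section 5.9]. For $g=\cos(nx_1)$ the right side grows like $n$, while $\|g\nu\|_{C^s}^2=O(n^{2s})$. Hence the index $1/2$ cannot be lowered, whatever the integrability exponent.

At a reentrant corner of angle $\vartheta$ of a polygon, placed at the origin, $|\nabla U|$ is comparable to $|x|^{\pi/\vartheta-1}$. Away from the vertices, $E'$ has density $-\frac12|\nabla U|^2\nu$. The first inequality in (2.3) therefore forces $r>\vartheta/(2\pi-\vartheta)$. So no finite $\bar r$ works for all Lipschitz domains.

**Remark 2.6.** If $s>1$ and $N/s<1+(N-1)/r$, then on $\partial\Omega$ we have $W^{1-1/s,s}\subset L^r$ and $W^{1-1/(2s),2s}\subset H^{1/2,2r}$. For $N=2,3$, (2.3) thus implies (1.1) with some $\bar r_1<N$, which is the Lipschitz statement of [LNP]. For $N\ge4$ the two Lipschitz results complement each other.

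## 3. Estimates of shape derivatives

### 3.1. Description of the method

This subsection follows [LNP], and extends its computations to higher orders and to nonlinear integrands. We write $[v]=|v|+|\nabla v|$. We use the following known fact.

**(F1)** *There is $p_0\in(2,\infty]$ such that $L$ and $L^*$ are isomorphisms from $W^{1,p}_0(\Omega)$ onto $W^{-1,p}(\Omega)$ for $p_0'<p<p_0$. If $\Omega$ is semi-convex or $C^1$, one can take $p_0=\infty$.*

See [LNP, Propositions 3.3 and 3.5], which rest on [Sh, JLW], and [AQ] for $C^1$ domains. Lower order terms are added as in [LNP, Remark 3.7], and $L^*$ is handled by duality.

For $p=2$, the inverses are bounded independently of $\Omega\subset B_R$. Indeed, fix $\Lambda>0$ such that $L+\Lambda$ is coercive on $H^1_0(B_R)$. The solution of $Lu=g$ is $u_1+u_2$, where $(L+\Lambda)u_1=g$ and $Lu_2=\Lambda u_1$. By the maximum principle, $|u_2|\le v$, where $v\in H^1_0(B_R)$ solves $Lv=\Lambda|u_1|$. This bounds $\|u\|_{L^2}$, and Gårding's inequality then bounds $\|u\|_{H^1}$.

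**Differentiability.** Let $\hat U_\theta=U_{(I+\theta)(\Omega)}\circ(I+\theta)$, $T=(I+D\theta)^{-\top}$ and $J=\det(I+D\theta)$. On the coefficients, a subscript $\theta$ denotes composition with $I+\theta$. Then
$$\int_\Omega\Big(A_\theta T\nabla\hat U_\theta\cdot T\nabla v+\big(b_\theta\cdot T\nabla\hat U_\theta+c_\theta\hat U_\theta-f_\theta\big)v\Big)J=0\qquad\forall v\in H^1_0(\Omega),\tag{3.1}$$
$$\mathcal E(\theta)=\int_\Omega K(x+\theta,\hat U_\theta,T\nabla\hat U_\theta)\,J.\tag{3.2}$$

If $a\in W^{m,\infty}$, the map $\theta\mapsto a_\theta$ is $C^{m-1}$ into $L^\infty$. Moreover $(D^ma)_\theta$ is bounded and depends continuously in measure on $\theta$. By dominated convergence, $(\theta,w)\mapsto a_\theta w$ is $C^m$ from $\Theta\times L^p$ to $L^p$, for small $\theta$ and $1\le p<\infty$.

The implicit function theorem and (F1) now show that, for each $p\in[2,p_0)$, the map $\theta\mapsto\hat U_\theta\in W_0^{1,p}$ is $C^m$ near $0$. Thus $\mathcal E$ is $C^m$ near $0$ under (K1). The same holds under (K2) if $\Omega$ is semi-convex: take $p$ larger than $m$ plus the growth exponent of $K$ and its derivatives.

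**Dependence on traces.** Suppose $\xi=\tilde\xi$ on $\partial\Omega$ and $t$ is small. The homeomorphisms $I+t\xi+st(\tilde\xi-\xi)$, $0\le s\le1$, agree on $\partial\Omega$. The preimage of a point outside their common image of $\partial\Omega$ moves continuously with $s$ and never meets $\partial\Omega$. Hence they all map $\Omega$ onto the same set, and $\mathcal E(t\xi)=\mathcal E(t\tilde\xi)$. In any estimate we may therefore replace $\xi$ by $\tilde\xi$.

**The adjoint state.** Define $\varphi\in H^1_0(\Omega)$ by
$$L^*\varphi=\partial_uK(x,U,\nabla U)-\operatorname{div}\big(\partial_qK(x,U,\nabla U)\big).\tag{3.3}$$

**Proposition 3.1.**

i) *Under the assumptions of Theorem 2.2, if $U,\varphi\in W^{1,\infty}(\Omega)$, then for $1\le k\le m$,*
$$|E^{(k)}(\Omega)(\xi,\dots,\xi)|\le C\|\xi\|^k_{W^{1,k}(\Omega)}.$$
*For $k=1$, the constant depends on $\Omega$ only through the $W^{1,\infty}$ norms of $U$ and $\varphi$.*

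ii) *Under the assumptions of Theorem 2.3, with $W=1+[U]+[\varphi]$,*
$$|E'(\Omega)(\xi)|\le C\int_\Omega W^2[\xi],\qquad |E''(\Omega)(\xi,\xi)|\le C\int_\Omega W^2[\xi]^2.$$

*Proof.* Let $U_j=\frac{d^j}{dt^j}\hat U_{t\xi}|_{t=0}$. At $t=0$, the $j$-th derivative of each coefficient in (3.1) is bounded pointwise by $C[\xi]^j$. Leibniz's rule gives
$$|\langle LU_j,v\rangle|\le C\int_\Omega\Big((1+[U])[\xi]^j+\sum_{i=1}^{j-1}[\xi]^{j-i}[U_i]\Big)[v].\tag{3.4}$$
Now differentiate (3.2) $k$ times. The terms containing $U_k$ are $\int(\partial_uK\,U_k+\partial_qK\cdot\nabla U_k)$. By (3.3),
$$E^{(k)}(\Omega)(\xi,\dots,\xi)=\langle LU_k,\varphi\rangle+R_k,\tag{3.5}$$
where $R_k$ involves only $\xi,U,U_1,\dots,U_{k-1}$.

i) The derivatives of $K$ are bounded along $(x,U,\nabla U)$. By the chain rule and (3.4), both terms of (3.5) are bounded by a finite sum of integrals
$$C\int_\Omega[\xi]^{i_0}[U_{i_1}]\cdots[U_{i_l}],\qquad i_0+\dots+i_l=k,\quad 1\le i_1,\dots,i_l\le k-1.$$
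For $j<k$ we have $k/j\in(1,\infty)$. By induction on $j$, (F1), (3.4) and Hölder's inequality give
$$\|U_j\|_{W^{1,k/j}}\le C\|\xi\|^j_{W^{1,k}}.$$
One more use of Hölder's inequality proves i).

ii) Since $K$ is quadratic,
$$|R_1|\le C\int W^2[\xi],\qquad |R_2|\le C\int\big([U_1]+W[\xi]\big)^2.$$
By (3.4), $\|U_1\|_{H^1}\le C\|W[\xi]\|_{L^2}$. Also by (3.4),
$$|\langle LU_1,\varphi\rangle|\le C\int W^2[\xi],\qquad |\langle LU_2,\varphi\rangle|\le C\int\big(W^2[\xi]^2+W[\xi][U_1]\big).$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### 3.2. The trace lemma

Choose a small $\ell>0$ and finitely many charts
$$Z_i=\{|x'|<3\ell,\ |t|<3\ell\},\qquad t=x_N-h_i(x'),$$
in which $h_i$ is Lipschitz and $\Omega\cap Z_i=\{t>0\}\cap Z_i$, and whose parts $\{|x'|<\ell\}$ cover $\partial\Omega$. Let $(\pi_i)$ be a Lipschitz partition of unity on $\partial\Omega$ subordinate to these parts. Set
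$$\xi_i(x')=(\pi_i\xi)(x',h_i(x')),\qquad \|\xi\|_{H^{1/2,p}(\partial\Omega)}=\sum_i\|(1-\Delta)^{1/4}\xi_i\|_{L^p(\mathbb R^{N-1})}.$$

We write $w\in\mathcal N^p$ if, in each chart, the function
$$w_i^*(x')=\operatorname*{ess\,sup}_{0<t<\ell}|w(x',h_i(x')+t)|$$
belongs to $L^p(\{|x'|<2\ell\})$. This holds if $w\in W^{1,p}(\Omega)$, by integration along vertical segments. It also holds if the nontangential maximal function $\mathrm Nw$ is in $L^p(\partial\Omega)$.

**Lemma 3.2.** *Let $1\le r<\infty$, $0\le w\in\mathcal N^{r'}$ and $\xi\in\Theta$. With infima over all $\tilde\xi\in\Theta$ equal to $\xi$ on $\partial\Omega$:*

i) $\inf\int_\Omega w[\tilde\xi]\le C\|\xi\|_{L^r(\partial\Omega)}$;

ii) $\inf\int_\Omega w[\tilde\xi]^2\le C\|\xi\|^2_{H^{1/2,2r}(\partial\Omega)}$;

iii) $\inf\|\tilde\xi\|_{W^{1,k}(\Omega)}\le C\|\xi\|_{W^{1-1/k,k}(\partial\Omega)}$ *for $k\ge2$.*

*For $w=1$ and $r=1$, the constant in i) depends only on $N$ and the Lipschitz constant of the charts.*

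The unweighted statements are Gagliardo's [G].

*Proof.* It suffices to extend each $\xi_i$ to a Lipschitz function on $\overline\Omega$. We then sum over $i$ and extend the result to an element of $\Theta$.

For i), take $\tilde\xi_i=(1-t/\varepsilon)^+\xi_i(x')$ with $\varepsilon<\ell$. Then
$$\int_0^\ell[\tilde\xi_i]\,dt\le C|\xi_i(x')|+C\varepsilon\|\xi_i\|_{W^{1,\infty}}.$$
Multiply by $w_i^*$, apply Hölder's inequality, and let $\varepsilon\to0$.

For ii) and iii), take $\tilde\xi_i=(1-t/\ell)^+(\eta_t*\xi_i)(x')$, where $\eta_t$ is a mollifier on $\mathbb R^{N-1}$ supported in $\{|y|<t\}$. This function is Lipschitz. The first derivatives of $\eta_t(y)$ in $y$ and $t$ have zero integral, so
$$[\tilde\xi_i]\le C|\xi_i(x')|+Ct^{-1}D(x',t),\qquad D(x',t)=t^{1-N}\int_{|y|<t}|\xi_i(x'+y)-\xi_i(x')|\,dy.$$
Strichartz's characterization of Bessel potential spaces [St] gives, for $1<p<\infty$,
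$$\Big\|\Big(\int_0^\infty t^{-2}D(\cdot,t)^2\,dt\Big)^{1/2}\Big\|_{L^p}\le C\|(1-\Delta)^{1/4}\xi_i\|_{L^p}.$$
With $p=2r$, Hölder's inequality yields ii). Finally, Jensen's inequality and Fubini's theorem give
$$\iint t^{-k}D^k\,dt\,dx'\le C\iint\frac{|\xi_i(x'+y)-\xi_i(x')|^k}{|y|^{N-2+k}}\,dy\,dx',$$
which proves iii). ∎

### 3.3. Shape derivative estimates for an interior PDE

#### 3.3.1. Regularity of the state in a semi-convex domain

In Sections 3.3.1 and 3.3.2, $\Omega$ is semi-convex and constants depend on $\Omega$ only through $R,\rho_0,M$. We extend $A$ to $\mathbb R^N$ by composing it with the projection onto $\overline{B_R}$. We write $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $B_\rho^+=B_\rho\cap\{x_N>0\}$.

Let $P_0=L_0+\tilde b\cdot\nabla$ with $\tilde b$ bounded. Since $A$ is Lipschitz, for $n$ large we have
$$P_0(|x-y|^{-n})\le-|x-y|^{-n-2}\qquad\text{for }0<|x-y|<2.$$
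The weak comparison principle gives two classical consequences, for $\rho\le1$.

**(B1)** *Let $Z\subset B(z,\rho)$ be open and disjoint from $B(y,\rho/4)$, where $|y-z|=\rho/4$. Suppose that $P_0v\le Q/\rho$ and $v\le Q\rho$ in $Z$, and that $v\le0$ on $\partial Z\cap B(z,\rho)$. Then $v(x)\le CQ|x-z|$ in $Z$.*

The barrier is $CQ\rho\big(1-(\rho/4)^n|x-y|^{-n}\big)$.

**(B2)** *Suppose that $v\ge0$ and $L_0v\ge0$ in $B_\rho^+$, and that $v\ge1$ on a ball of radius $s\rho$ contained in $B^+_{\rho/2}$. Then $v\ge c(s)x_N/\rho$ in $B^+_{\rho/2}$, with $c(s)>0$.*

This is Hopf's lemma. One compares $v$ with multiples of $|x-y|^{-n}-\tau^{-n}$ along a chain of annuli, whose number is bounded in terms of $s$, the last one being tangent to $\{x_N=0\}$.

The next lemma is also classical; compare [GW].

**Lemma 3.3.** *Let $P$ be one of $L_0,L,L^*$, and let $x\in\Omega$ and $\rho\le\rho_0$. If $w\in H^1_0(\Omega)$ and $Pw=g\in L^\infty$ in $\Omega\cap B(x,\rho)$, then*
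$$|\nabla w(x)|\le CQ,\qquad Q=\rho^{-N/2}\|w\|_{H^1(\Omega)}+\rho\|g\|_\infty.$$

*Proof.* We have $P=P_0+\tilde c$ with $\tilde b,\tilde c$ bounded. We may assume that $\rho$ is less than the radius of the exterior balls.

If $d(x)\ge\rho/4$, apply the interior estimates [GT, Theorems 8.17 and 8.32] and Poincaré's inequality to $w$ minus its mean over $B(x,\rho/4)$.

Otherwise, let $z\in\partial\Omega$ be a point nearest to $x$. Poincaré's inequality in $B(z,3\rho/4)$ and [GT, Theorem 8.25] give $|w|\le CQ\rho$ in $\Omega\cap B(z,\rho/2)$. By (B1) applied to $\pm w$, we get $|w|\le CQd(x)$ in $B(x,d(x))$. The interior gradient estimate in that ball finishes the proof. ∎

For a bounded vector field $F$ on $\Omega$, define
$$\omega_F(x,\rho)=\min_{q\in\mathbb R^N}\rho^{-N/2}\|F-q\|_{L^2(\Omega\cap B(x,\rho))},\qquad \|F\|_{\mathcal D}=\|F\|_\infty+\sup_{x\in\overline\Omega}\int_0^1\omega_F(x,\rho)\frac{d\rho}\rho.$$
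The following estimate is the main step.

**Theorem 3.4.** *If $u\in H^1_0(\Omega)$ and $L_0u\in L^\infty(\Omega)$, then $\|\nabla u\|_{\mathcal D}\le C\|L_0u\|_\infty$.*

The boundary need not satisfy any Dini condition. However, at each scale where it fails to be flat, the slope of $u$ drops by a proportional amount. This mechanism is known: it underlies the failure of the Hopf–Oleinik lemma proved by Apushkinskaya and Nazarov [AN], and Step 2 below is a version of their decay estimate. See also [LW]. We use it to sum the errors in a Campanato iteration.

*Proof.* Normalize so that $|L_0u|\le1$, and extend $u$ by zero. By Lemma 3.3, $|\nabla u|\le C$. Steps 1 to 3 treat a point $z\in\partial\Omega$.

*Step 1: reduction to a convex graph.* Use the coordinates of Definition 2.1 at $z$. Let $\zeta$ be a subgradient of $h+M|x'|^2$ at $0$, and change variables by
$$\Phi(x)=(x',\,x_N+M|x'|^2-\zeta\cdot x').$$
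This map is smooth and has Jacobian $1$. The equation keeps its form, with a new symmetric, elliptic, Lipschitz matrix. For small $\rho$, the function $\tilde u=u\circ\Phi^{-1}$ satisfies
$$\omega_{\nabla u}(z,\rho)\le C\rho+C\omega_{\nabla\tilde u}(0,C\rho).$$
After changing $\rho_0$ and $M$, we may therefore assume that $z=0$, that $h$ is convex, and that $h\ge0=h(0)$.

Set
$$\kappa(\rho)=\frac1\rho\max_{|x'|\le\rho}h(x'),\qquad \mu(\rho)=\sup_{B_\rho^+}\frac{|u|}{x_N}.$$
Both functions are nondecreasing. Moreover $\kappa\le M$, and $\mu\le C$ because $u$ is Lipschitz and vanishes on $\{x_N=0\}$. By convexity,
$$|\nabla h|\le2\kappa(2\rho)\quad\text{a.e. in }\{|x'|<\rho\}.\tag{3.6}$$

*Step 2: decay of the slope.* We claim that there is $c_0>0$ such that, for small $\rho$,
$$c_0\,\kappa(\rho/8)\,\mu(\rho)\le\mu(\rho)-\mu(\rho/2)+C\rho.\tag{3.7}$$

Test the equation with $\chi u/\sqrt{u^2+\varepsilon^2}$, where $0\le\chi\in C_c^\infty(B_{\rho_0})$, and let $\varepsilon\to0$. This shows that $L_0|u|\le1$ in the whole ball $B_{\rho_0}$. Also, $|L_0x_N|\le C$, and $L_0(x_N(2\rho-x_N))\ge\lambda$ in $B_\rho^+$ for small $\rho$. Write $\mu=\mu(\rho)$. For a fixed large $C_0$, the function
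$$w=\mu x_N-|u|+C_0x_N(2\rho-x_N)$$
therefore satisfies $w\ge0$ and $L_0w\ge0$ in $B_\rho^+$.

We may assume that $\mu>0$ and $H:=\frac\rho8\kappa(\rho/8)>0$. Choose $\bar x'$ with $|\bar x'|\le\rho/8$ and $h(\bar x')=H$. By convexity, $h\ge H$ on one side of a hyperplane of $\mathbb R^{N-1}$ through $\bar x'$. In particular, $h\ge H$ on a ball $B'$ of radius $\rho/16$ whose center $y'$ satisfies $|y'|\le3\rho/16$.

Put $t=H/M\le\min(H,\rho/8)$ and $y=(y',t)$. On $B'\times\{t\}$ we have $u=0$, hence $w\ge\mu t$. Consider the half-ball
$$Z=B(y,\rho/16)\cap\{x_N>t\}\subset B^+_{\rho/2}.$$
In $Z$, the function $\mu t-w$ is a subsolution bounded above by $\mu t$, and it is nonpositive on the flat side. By (B1),
$$\mu t-w(x)\le C\mu t\,|x-y|/\rho\quad\text{in }Z.$$
So $w\ge\mu t/2$ on a ball of radius $s\rho$ contained in $Z$, for a fixed $s>0$. By (B2), $w\ge c_0\kappa(\rho/8)\mu x_N$ in $B^+_{\rho/2}$. That is,
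$$|u|\le\big(\mu-c_0\kappa(\rho/8)\mu+2C_0\rho\big)x_N\quad\text{in }B^+_{\rho/2},$$
which proves (3.7).

Integrate (3.7) against $d\rho/\rho$. The term $\mu(\rho)-\mu(\rho/2)$ telescopes and contributes at most $(\ln2)\sup\mu$. Since $\mu(\rho/8)\le\mu(\rho)$, we obtain, for a fixed small $\rho_1$,
$$\int_0^{\rho_1}\kappa(\rho)\mu(\rho)\frac{d\rho}\rho\le C.\tag{3.8}$$

*Step 3: iteration.* Let $M_1=2(1+M)$ and
$$\epsilon(\rho)=\rho+\kappa(M_1\rho)\mu(M_1\rho).$$
By (3.8), $\int_0^{\rho_2}\epsilon(\rho)\,d\rho/\rho\le C$, where $\rho_2=\rho_1/M_1$. In the rest of this step, $\rho\le\rho_2$.

Flatten the boundary by setting $v(x',x_N)=u(x',h(x')+x_N)$. Then $v=0$ on $\{x_N=0\}$ and $|\operatorname{div}(\tilde A\nabla v)|\le1$ in $B_\rho^+$. By (3.6), the transformed matrix satisfies
$$|\tilde A-A(0)|\le C(\rho+\kappa(2\rho))\quad\text{in }B^+_\rho.$$
Caccioppoli's inequality for $u$ in $B_{M_1\rho}$ gives
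$$\rho^{-N/2}\|\nabla v\|_{L^2(B_\rho^+)}\le C(\mu(M_1\rho)+\rho).$$
Consequently,
$$\big\|\big(|\tilde A-A(0)|+|\nabla h|\big)\nabla v\big\|_{L^2(B_\rho^+)}\le C\rho^{N/2}\epsilon(\rho).\tag{3.9}$$

Let $v_0\in v+H^1_0(B_\rho^+)$ solve $\operatorname{div}(A(0)\nabla v_0)=0$. The energy estimate and (3.9) give
$$\|\nabla(v-v_0)\|_{L^2(B_\rho^+)}\le C\rho^{N/2}\epsilon(\rho).$$
For every $a\in\mathbb R$, the function $v_0-ax_N$ solves the same constant coefficient equation and vanishes on the flat side. Hence
$$\sup_{B^+_{\rho/2}}|D^2v_0|\le C\rho^{-1-N/2}\|\nabla v_0-ae_N\|_{L^2(B_\rho^+)}.$$
Moreover, $\nabla v_0(0)$ is parallel to $e_N$. The excess
$$e(\rho)=\min_{a\in\mathbb R}\rho^{-N/2}\|\nabla v-ae_N\|_{L^2(B_\rho^+)}$$
therefore satisfies, for $0<\tau\le1/2$,
$$e(\tau\rho)\le C\tau e(\rho)+C\tau^{-N/2}\epsilon(\rho).$$

Fix $\tau$ with $C\tau\le1/2$. Since $e$ is bounded, integration gives
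$$\int_s^{\rho_2}e(\rho)\frac{d\rho}\rho\le\frac12\int_s^{\rho_2}e(\rho)\frac{d\rho}\rho+C\qquad(0<s<\rho_2).$$
Thus $\int_0^{\rho_2}e(\rho)\,d\rho/\rho\le C$.

Because $h\ge0$, flattening maps $\Omega\cap B_\rho$ into $B_\rho^+$. At corresponding points, $\nabla u=\nabla v-\partial_Nv\,(\nabla h,0)$. By (3.9),
$$\omega_{\nabla u}(0,\rho)\le e(\rho)+C\epsilon(\rho).$$
Since $\omega_{\nabla u}$ is bounded at larger scales, this proves the estimate at boundary points.

*Step 4: interior points.* Let $x\in\Omega$, $d=d(x)$, and let $z$ be a nearest boundary point. For $\rho\le d/2$, the interior $C^{1,1/2}$ estimate for $u-u(x)$ gives $\omega_{\nabla u}(x,\rho)\le C(\rho/d)^{1/2}$. For $\rho\ge d/2$, we have $\omega_{\nabla u}(x,\rho)\le3^{N/2}\omega_{\nabla u}(z,3\rho)$. Both ranges contribute a bounded amount to the integral. ∎

#### 3.3.2. The adjoint state in a semi-convex domain

Interior gradient bounds in terms of integrated mean oscillations of the datum are known; see for instance [BCDKS]. We need a version valid up to a semi-convex boundary.

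**Proposition 3.5.** *If $w\in H^1_0(\Omega)$ and $L^*w=g-\operatorname{div}F$, then*
$$\|\nabla w\|_\infty\le C\big(\|g\|_\infty+\|F\|_{\mathcal D}\big).$$

*Proof.* Assume $\|g\|_\infty+\|F\|_{\mathcal D}\le1$, and let $x\in\Omega$ be a Lebesgue point of $\nabla w$. Set $\rho_j=2^{-j}\rho_0$ and $\omega_j=\omega_F(x,\rho_j)$ for $j\ge0$. Since $\omega_F(x,\rho)\le2^{N/2}\omega_F(x,s)$ for $\rho\le s\le2\rho$, we have $\sum_j\omega_j\le C$.

Let $q_j$ be the mean of $F$ over $\Omega\cap B(x,\rho_j)$. Let $0\le\chi_j\le1$ be a cutoff supported in $B(x,\rho_j)$ and equal to $1$ on $B(x,\rho_j/2)$. Define $F_j=\chi_j(F-q_j)$, and let $w_j\in H^1_0(\Omega)$ solve $L^*w_j=-\operatorname{div}F_j$. Then
$$\|w_j\|_{H^1(\Omega)}\le C\rho_j^{N/2}\omega_j.\tag{3.10}$$

On $\Omega\cap B(x,\rho_j/4)$, the field $F_j-F_{j+1}$ is constant, so $L^*(w_j-w_{j+1})=0$ there. Lemma 3.3 and (3.10) give
$$|\nabla(w_j-w_{j+1})|\le C(\omega_j+\omega_{j+1})\quad\text{in }\Omega\cap B(x,\rho_j/8).$$
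Similarly, $L^*(w-w_0)=g$ in $\Omega\cap B(x,\rho_0/2)$, so $|\nabla(w-w_0)|\le C$ in $\Omega\cap B(x,\rho_0/8)$.

Summing, $|\nabla(w-w_n)|\le C$ in $\Omega\cap B(x,\rho_n/8)$, uniformly in $n$. By (3.10), the mean of $|\nabla w_n|$ over that ball is at most $C\omega_n$. Letting $n\to\infty$ gives $|\nabla w(x)|\le C$. ∎

**Corollary 3.6.** *Under the assumptions of Theorem 2.2,*
$$\|U\|_{W^{1,\infty}(\Omega)}+\|\varphi\|_{W^{1,\infty}(\Omega)}\le C(N,R,L,f,K,\rho_0,M).$$

*Proof.* Lemma 3.3 bounds $\nabla U$, and hence $U$. Therefore $L_0U=f-b\cdot\nabla U-cU$ is bounded, and Theorem 3.4 gives $\|\nabla U\|_{\mathcal D}\le C$.

Since $m\ge2$, the function $\partial_qK$ is Lipschitz on bounded sets. So $F=\partial_qK(x,U,\nabla U)$ satisfies
$$\omega_F(x,\rho)\le C\big(\rho+\omega_{\nabla U}(x,\rho)\big),$$
and $\|F\|_{\mathcal D}\le C$. Apply Proposition 3.5 to (3.3). ∎

#### 3.3.3. The state and the adjoint state in a Lipschitz domain

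Now $\Omega$ is only Lipschitz, and $\sigma$ denotes surface measure on $\partial\Omega$. We quote two more results.

**(F2)** *After decreasing $p_0>2$ if necessary, the following holds for $2\le p<p_0$. If $w\in H^1(\Omega)$, $L_0w\in L^p(\Omega)$ and $w|_{\partial\Omega}\in W^{1,p}(\partial\Omega)$, then $\nabla w\in\mathcal N^p$. For $C^1$ domains one can keep $p_0=\infty$.*

When $L_0w=0$, this is the solvability of the $L^p$ regularity problem, which gives $\mathrm N(\nabla w)\in L^p(\partial\Omega)$. See [V] for the Laplacian, [MT1, MT2] for symmetric Lipschitz coefficients and $N\ge3$, and [DPR, Theorem 2.10] for $C^1$ domains and $N\ge2$. To allow a right-hand side, subtract the solution $w_1\in W^{2,p}\cap W_0^{1,p}(B_R)$ of $L_0w_1=\mathbf 1_\Omega L_0w$. The planar Lipschitz case follows from the case $N=3$, applied to $w(x)\chi(s)$ in $\Omega\times(-1,1)$ with $\chi\in C_c^\infty(-1,1)$.

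**(F3)** *Let $k(y,z)$ be odd and homogeneous of degree $1-N$ in $z$, with all its $z$-derivatives continuous and bounded on $\partial\Omega\times\mathbb S^{N-1}$. If $g\in L^p(\partial\Omega)$ and $1<p<\infty$, then*
$$x\mapsto\int_{\partial\Omega}k(y,x-y)g(y)\,d\sigma(y)$$
*has nontangential maximal function in $L^p(\partial\Omega)$.*

This is the variable kernel form of the theorem of Coifman, McIntosh and Meyer [CMM]; see [MT1, Section 1].

**Proposition 3.7.** *Assume (K1) and $2<p<p_0$. Then $1+[U]+[\varphi]\in\mathcal N^p$.*

*Proof.* *Step 1: the state.* By (F1), $U\in W^{1,p}_0(\Omega)$. Thus $f_0:=L_0U$, which satisfies $|f_0|\le C(1+[U])$, lies in $L^p(\Omega)$. By (F2), $[U]\in\mathcal N^p$. Only the boundedness of $f$ was used here.

For Lipschitz $v$, the quantity $\int_\Omega(A\nabla U\cdot\nabla v-f_0v)$ depends only on the trace of $v$. By Lemma 3.2 i) with $w=1+[U]$, it is bounded by $C\|v\|_{L^{p'}(\partial\Omega)}$. So there is $g\in L^p(\partial\Omega)$ such that the zero extension of $U$ satisfies
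$$L_0U=f_0\mathbf 1_\Omega+g\,\sigma\quad\text{in }\mathcal D'(B_R).\tag{3.11}$$

*Step 2: two potentials.* Let $\Gamma$ be the fundamental solution of $-\Delta$. For $S$ symmetric and positive definite, set $\Gamma_S(z)=(\det S)^{-1/2}\Gamma(S^{-1/2}z)$. Define
$$G(y,z)=\Gamma_{A(y)}(z),\qquad \dot G(y,z)=\frac d{dt}\Gamma_{A(y)+t\alpha(y)}(z)\Big|_{t=0}.$$
Differentiating the identity $(A+t\alpha):D^2\Gamma_{A+t\alpha}=0$ gives
$$A(y):D_z^2\dot G+\alpha(y):D_z^2G=0\qquad(z\ne0).\tag{3.12}$$
Both $\nabla_zG$ and $\nabla_z\dot G$ satisfy the hypotheses of (F3), also when $N=2$. Set
$$V(x)=\int_{\partial\Omega}G(y,x-y)g(y)\,d\sigma,\qquad \psi(x)=\int_{\partial\Omega}\dot G(y,x-y)g(y)\,d\sigma,$$
$$\mathcal I(x)=\int_{\partial\Omega}|x-y|^{1-N}|g(y)|\,d\sigma.$$

For every $\varepsilon>0$, the integral $\int|x-y|^{1-N+\varepsilon}d\sigma(y)$ is bounded on $B_R$. Hölder's inequality therefore gives
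$$\mathcal I(x)^p\le C\int_{\partial\Omega}|x-y|^{1/2-N}|g(y)|^p\,d\sigma.$$
Hence $\mathcal I\in L^p(B_R)$, and $V,\psi\in W^{1,p}(B_R)$.

By (F3), $\nabla\psi\in\mathcal N^p$. In each chart, the functions $x'\mapsto\psi(x',h_i(x')+t)$ are thus bounded in $W^{1,p}$ as $t\to0^+$. It follows that $\psi|_{\partial\Omega}\in W^{1,p}(\partial\Omega)$.

*Step 3: the adjoint state.* For fixed $y$,
$$L_0\big(G(y,\cdot-y)\big)=\delta_y-\operatorname{div}\big((A-A(y))\nabla_zG(y,\cdot-y)\big).$$
Since $A$ is Lipschitz, the last term is a function bounded by $C|x-y|^{1-N}$. Together with (3.11), this gives $L_0(U-V)\in L^p(B_R)$. By interior regularity, $U-V\in W^{2,p}_{\rm loc}(B_R)$, so
$$\operatorname{div}(\alpha\nabla(U-V))\in L^p(\Omega).\tag{3.13}$$
In $\Omega$ we may differentiate under the integral sign. By (3.12) and the Lipschitz continuity of $A$ and $\alpha$,
$$|\operatorname{div}(A\nabla\psi+\alpha\nabla V)|\le C\mathcal I.\tag{3.14}$$
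Finally, (F1) gives $\varphi\in W^{1,p}_0(\Omega)$, and (3.3) then shows that
$$L_0\varphi+\operatorname{div}(\alpha\nabla U)\in L^p(\Omega).\tag{3.15}$$

Combining (3.13)–(3.15), we find $L_0(\varphi+\psi)\in L^p(\Omega)$. The trace of $\varphi+\psi$ is that of $\psi$. By (F2), $\nabla(\varphi+\psi)\in\mathcal N^p$, and therefore $[\varphi]\in\mathcal N^p$. ∎

### 3.4. Shape derivative estimates for an exterior PDE

*Proof of Theorem 2.4.* The implicit function theorem applies to (3.1) in the exterior energy space, so $\mathcal E$ is $C^m$ near $0$, as in [LNP, Theorem 2.5]. Here the adjoint state is $\varphi=2U$.

Every term containing $\xi$ is supported in $\overline{B_R}$, and Poincaré's inequality gives $\|v\|_{H^1(\Omega^e\cap B_R)}\le C\|\nabla v\|_{L^2(\Omega^e)}$ on the energy space. With $W=1+[U]$, (3.4) therefore yields
$$\|\nabla U_1\|_{L^2(\Omega^e)}\le C\|W[\xi]\|_{L^2(\Omega^e\cap B_R)}.$$
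The proof of Proposition 3.1 ii) then gives
$$|E'(\Omega)(\xi)|\le C\int_{\Omega^e\cap B_R}W^2[\xi],\qquad |E''(\Omega)(\xi,\xi)|\le C\int_{\Omega^e\cap B_R}W^2[\xi]^2.$$

Choose $\chi\in C_c^\infty(B_{2R})$ equal to $1$ on $B_R$. Then $\chi U\in H^1_0(B_{2R}\setminus\overline\Omega)$ has bounded Laplacian. Apply Step 1 of Proposition 3.7 on each component of this Lipschitz set. There is $p_0>2$, infinite in the $C^1$ case, such that $W\in\mathcal N^p$ on the exterior side of $\partial\Omega$ for $2<p<p_0$.

We conclude with Lemma 3.2 i) and ii) on that side, taking $\ell$ small enough that the extensions are supported in $B_R$. ∎

## 4. Application to optimal convex shapes

Let $E$ be given by (2.1), with $K$ satisfying (K1) or (K2), and let $P$ denote the perimeter.

**Theorem 4.1.** *Let $D\Subset B_R$ be open and let $\mathcal R:\mathbb R^2\to\mathbb R$ be locally Lipschitz. Every solution of*
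$$\min\big\{P(\Omega)+\mathcal R(E(\Omega),|\Omega|):\ \Omega\subset D\text{ nonempty, open and convex}\big\}$$
*is of class $C^{1,1}$.*

Lamboley and Prunier [LP] proved this regularity for functions of the volume, the torsion and eigenvalues of the Laplacian. We use their general criterion:

*A bounded nonempty open convex set $\Omega^*$ is $C^{1,1}$ if there are $\Lambda,\varepsilon>0$ such that $P(\Omega^*)\le P(\Omega)+\Lambda|\Omega^*\setminus\Omega|$ for every open convex $\Omega\subset\Omega^*$ with $|\Omega^*\setminus\Omega|\le\varepsilon$.*

The endpoint estimate for $E'$ supplies this hypothesis.

**Proposition 4.2.** *If $\Omega_0,\Omega_1\Subset B_R$ are open convex sets containing a common ball of radius $a$, then*
$$|E(\Omega_1)-E(\Omega_0)|\le C\,|\Omega_0\triangle\Omega_1|,\qquad C=C(N,R,a,L,f,K).$$

*Proof.* Take the center of the common ball as origin, and let $u_0,u_1$ be the gauge functions of the two sets. For $0\le t\le1$, set
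$$u_t=(1-t)u_0+tu_1,\qquad \Omega_t=\{u_t<1\}.$$
These sets are convex, contain the ball, and lie in $\Omega_0\cup\Omega_1$. Their constants in Definition 2.1 depend only on $a$ and $R$, and $1/(2R)\le u_t\le1/a$ on $\mathbb S^{N-1}$.

We have $\Omega_{t+s}=(I+\theta_s)(\Omega_t)$ with $\theta_s(x)=(u_t(x)/u_{t+s}(x)-1)x$. After multiplication by a cutoff equal to $1$ near $\overline{\Omega_t}$, the map $s\mapsto\theta_s$ is smooth with values in $\Theta$. By Theorem 2.2,
$$\Big|\frac d{dt}E(\Omega_t)\Big|=\Big|E'(\Omega_t)\Big(\frac{u_0-u_1}{u_t}\,x\Big)\Big|\le C\|u_1-u_0\|_{L^1(\mathbb S^{N-1})}.$$
Here we used that the radial parametrizations of $\partial\Omega_t$ are uniformly bi-Lipschitz. Integrate in $t$, and use
$$|\Omega_0\triangle\Omega_1|=\frac1N\int_{\mathbb S^{N-1}}|u_0^{-N}-u_1^{-N}|\ge a^{N+1}\|u_1-u_0\|_{L^1(\mathbb S^{N-1})}.\qquad∎$$

*Proof of Theorem 4.1.* Let $\Omega^*$ be a minimizer, with $B(x_0,2a)\subset\Omega^*$. If an open convex set $\Omega\subset\Omega^*$ misses a point of $B(x_0,a)$, it misses a half-space through that point, and so $|\Omega^*\setminus\Omega|\ge|B_a|/2$.

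Hence $|\Omega^*\setminus\Omega|\le|B_a|/4$ implies $B(x_0,a)\subset\Omega$. For such $\Omega$, minimality and Proposition 4.2 give $P(\Omega^*)\le P(\Omega)+\Lambda|\Omega^*\setminus\Omega|$. The criterion of [LP] applies. ∎

## References

[AN] D. E. Apushkinskaya, A. I. Nazarov, *A counterexample to the Hopf–Oleinik lemma (elliptic case)*, Anal. PDE 9 (2016).

[AQ] P. Auscher, M. Qafsaoui, *Observations on $W^{1,p}$ estimates for divergence elliptic equations with VMO coefficients*, Boll. Unione Mat. Ital. Sez. B (8) 5 (2002).

[BCDKS] D. Breit, A. Cianchi, L. Diening, T. Kuusi, S. Schwarzacher, *Pointwise Calderón–Zygmund gradient estimates for the $p$-Laplace system*, J. Math. Pures Appl. 114 (2018).

[CMM] R. Coifman, A. McIntosh, Y. Meyer, *L'intégrale de Cauchy définit un opérateur borné sur $L^2$ pour les courbes lipschitziennes*, Ann. of Math. 116 (1982).

[DL] M. Dambrine, J. Lamboley, *Stability in shape optimization with second variation*, J. Differential Equations 267 (2019).

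[DPR] M. Dindoš, J. Pipher, D. Rule, *Boundary value problems for second order elliptic operators satisfying a Carleson condition*, Comm. Pure Appl. Math. 70 (2017); arXiv:1301.0426.

[EM] A. R. Elcrat, K. G. Miller, *Variational formulas on Lipschitz domains*, Trans. Amer. Math. Soc. 347 (1995).

[G] E. Gagliardo, *Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili*, Rend. Sem. Mat. Univ. Padova 27 (1957).

[GT] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[GW] M. Grüter, K.-O. Widman, *The Green function for uniformly elliptic equations*, Manuscripta Math. 37 (1982).

[HP] A. Henrot, M. Pierre, *Variation et optimisation de formes*, Springer, 2005.

[JLW] H. Jia, D. Li, L. Wang, *Global regularity for divergence form elliptic equations on quasiconvex domains*, J. Differential Equations 249 (2010).

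[La] A. Laurain, *Distributed and boundary expressions of first and second order shape derivatives in nonsmooth domains*, J. Math. Pures Appl. 134 (2020).

[LNP] J. Lamboley, A. Novruzi, M. Pierre, *Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications*, J. Funct. Anal. 270 (2016). Statement numbers refer to arXiv:1505.05787.

[LNP2] J. Lamboley, A. Novruzi, M. Pierre, *Polygons as maximizers of Dirichlet energy or first eigenvalue of Dirichlet-Laplacian among convex planar domains*, arXiv:2109.10669.

[LP] J. Lamboley, R. Prunier, *Regularity in shape optimization under convexity constraint*, Calc. Var. Partial Differential Equations 62 (2023); arXiv:2204.09317.

[LW] D. Li, L. Wang, *Boundary differentiability of solutions of elliptic equations on convex domains*, Manuscripta Math. 121 (2006).

[MMY] D. Mitrea, M. Mitrea, L. Yan, *Boundary value problems for the Laplacian in convex and semiconvex domains*, J. Funct. Anal. 258 (2010).

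[MT1] M. Mitrea, M. Taylor, *Boundary layer methods for Lipschitz domains in Riemannian manifolds*, J. Funct. Anal. 163 (1999).

[MT2] M. Mitrea, M. Taylor, *Potential theory on Lipschitz domains in Riemannian manifolds: $L^p$, Hardy, and Hölder space results*, Comm. Anal. Geom. 9 (2001).

[Sh] Z. Shen, *Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators*, Ann. Inst. Fourier 55 (2005).

[St] R. S. Strichartz, *Multipliers on fractional Sobolev spaces*, J. Math. Mech. 16 (1967).

[V] G. Verchota, *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal. 59 (1984).
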